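# Nearly tight deterministic bounds on the number of linear solves for the $P_*(\kappa)$ linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fixed-point, modulus and Newton-type methods for the linear complementarity problem (LCP) evaluate or solve linear equations built from the system matrix and from parameter matrices. We determine, up to logarithmic factors, how many such equations a deterministic method needs when they are its only access to the system matrix. For $P_*(\kappa)$-matrices of order $n$, a given well-centered starting point and a small inverse polynomial tolerance, the answer is $\min\{n,\sqrt{n(1+\kappa)}\}$. The upper bound comes from a path-following method that uses $O(\sqrt{n(1+\kappa)}\ln n+\kappa)$ weighted least-squares solves per halving of the complementarity gap. The lower bound allows arbitrary, adaptively chosen parameter matrices and the use of the transpose. It holds already for $P$-matrices of polynomial condition number.

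## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(A,q)$ asks for a vector $x$ with

$$x\ge0,\qquad w=Ax+q\ge0,\qquad x^{\mathrm T}w=0.\tag{1.1}$$

It contains linear and convex quadratic programming, and it has a unique solution for every $q$ exactly when $A$ is a $P$-matrix [1].

Many methods for (1.1) choose parameter matrices and then evaluate or solve a linear equation involving $A$. Projected Jacobi iterations multiply by $A$. The basic modulus iteration [2] solves systems with $\Omega+A$. Semismooth Newton and interior-point methods solve systems with $D_1+D_2A$, where the diagonal matrices $D_1,D_2$ vary.

For general $P$-matrices, the bounds for interior-point methods depend on the handicap $\kappa$, which measures the failure of positive semidefiniteness. Kojima, Megiddo, Noma and Yoshise [3] showed that $O(\sqrt n(1+\kappa))$ Newton systems suffice to halve the gap $x^{\mathrm T}w$. Ma, Végh and Vladu [4] recently improved this to

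$$O\big(\min\{\sqrt n(1+\kappa),\ n^{9/8}\sqrt{1+\kappa}\}\big).\tag{1.2}$$

The published lower bounds known to us concern particular families of interior-point methods [5, 6], or methods that use only matrix-vector products [7, 8].

In [9], Fang rewrote (1.1) as $u=u_+-\Omega(Au_++q)$ with a positive diagonal parameter matrix $\Omega$. That paper proves convergence of the resulting iteration for $P$-matrices under a spectral radius condition, and studies the optimal parameter in special cases. We take up the general form of the optimal parameter question. How many steps are needed if the parameter matrices are unrestricted, may change at every step, and may enter implicitly? We prove two results.

1. From a well-centered starting point, and with $\kappa$ known, $O(\sqrt{n(1+\kappa)}\ln n+\kappa)$ weighted least-squares solves per halving of the gap suffice (Theorem 3.1). This improves (1.2) when $\ln^2n\ll\kappa\ll n^{9/4}$. For $\kappa=n$, it replaces $n^{3/2}$ by $n\ln n$.
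2. Every deterministic method that accesses $A$ only through linear equations of the form (2.2) needs at least a constant times $\min\{n,\sqrt{n(1+\kappa)}\}/\ln n$ of them to reach a gap below $1/(32n)$ (Theorem 4.1).

Since $n$ products reveal $A$, these bounds match up to logarithmic factors for every $\kappa$ (Corollary 4.1). The lower bound does not cover randomized methods. Nor does it cover methods that inspect entries of $A$, for example to form its diagonal or a triangular splitting.

Section 2 defines the class of methods and collects three lemmas. Section 3 gives the new method and its convergence analysis. Section 4 proves the lower bound, and Section 5 concludes.

## 2. Preliminaries

We write $\mathbf 1$ for the all-ones vector, $e_i$ for the unit vectors and $\|\cdot\|$ for the Euclidean or spectral norm. The operations $|u|$, $u_+=\max\{0,u\}$, $u_-=\max\{0,-u\}$ and the product $u\circ v$ are componentwise. A vector $x$ is *feasible* if $x\ge0$ and $Ax+q\ge0$, and *strictly feasible* if both vectors are positive. Its *gap* is $x^{\mathrm T}(Ax+q)$.

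For $\kappa\ge0$, we call $A$ a $P_*(\kappa)$-*matrix* if

$$y^{\mathrm T}Ay+4\kappa\sum_i\big(y_i(Ay)_i\big)_+\ge0\quad\text{for all }y\in\mathbb R^n.\tag{2.1}$$

Every $P$-matrix satisfies (2.1) for some $\kappa$ [3].

In a *linear step*, a method chooses $B_1,\dots,B_4\in\mathbb R^{2n\times n}$ and $h\in\mathbb R^{2n}$. It receives $y$, $Ay$, $y'$ and $A^{\mathrm T}y'$, where $(y,y')$ solves

$$B_1y+B_2Ay+B_3y'+B_4A^{\mathrm T}y'=h.\tag{2.2}$$

Products with $A$ or $A^{\mathrm T}$, and the modulus and Newton systems above, are special cases.

Let $\mathcal C(n,\kappa)$ be the set of pairs $(A,q)$ such that $A$ is a $P_*(\kappa)$-matrix and $\frac12\mathbf 1\le A\mathbf 1+q\le\mathbf 1$. Thus $\mathbf 1$ is a well-centered starting point. A *deterministic method* for this class knows $n$, $\kappa$ and $q$. Each of its linear steps, and its output, is an arbitrary function of these data and the earlier answers. The systems it poses must be nonsingular on every input in the class.

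**Lemma 2.1** [3, Chapter 4] Let $A$ be a $P_*(\kappa)$-matrix, and suppose that (1.1) has a strictly feasible point. Then for every positive vector $\pi$ there is a strictly feasible $x$ with $x\circ(Ax+q)=\pi$.

**Lemma 2.2** Let $L\ge3$, $|a|,|b|\le1/(4L)$ and $H(a,b)=L^2(a+b)^2+L(a^2+b^2)$. Then

$$\tfrac16H(a,b)\le\big((1+a)(1+b)\big)^{-L}-1+L(a+b)\le2H(a,b).$$

*Proof.* Put $\nu=L\big(a-\ln(1+a)+b-\ln(1+b)\big)$ and $s=\nu-L(a+b)$. Taylor's formula gives $\frac L3(a^2+b^2)\le\nu\le L(a^2+b^2)\le\frac1{24}$, so $|s|<1$. The middle expression equals $(e^s-1-s)+\nu$. The claim follows from $s^2/3\le e^s-1-s\le s^2$ and

$$\tfrac12L^2(a+b)^2-\nu^2\le s^2\le2L^2(a+b)^2+2\nu^2.\qquad\square$$

Let $\Gamma,\Phi$ be positive semidefinite quadratic forms on a finite-dimensional space $V$, with $\Phi\le\lambda\Gamma$ for some $\lambda\ge 0$. Taking determinants on $V/\ker\Gamma$, define

$$\Delta(\Phi\,|\,\Gamma)=\ln\det(\Gamma+\Phi)-\ln\det\Gamma .$$

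For a linear functional $\ell$, let $\|\ell\|_\Gamma$ be the least $s\ge0$ with $\ell^2\le s^2\Gamma$. When it is finite, $\det(\Gamma+\ell^2)=(1+\|\ell\|_\Gamma^2)\det\Gamma$.

**Lemma 2.3** The following statements hold.

(i) $\Delta\ge0$, and $\Delta$ does not increase when $\Gamma$ increases or $\Phi$ decreases.

(ii) Restriction to a hyperplane of $V$ lowers $\Delta$ by at most $\ln(1+\lambda)$.

(iii) The function $\Gamma\mapsto\ln(1+\|\ell\|_\Gamma^2)$ is convex.

(iv) Let $\Gamma=\Gamma_0+\sum_j\ell_j^2$ and $\Gamma_\pm=\Gamma_0+\sum_j(1\pm d_j)^2\ell_j^2$, where $\Gamma_0\ge0$ and $|d_j|\le\frac12$. Then

$$\tfrac12\Delta(\Phi\,|\,\Gamma_+)+\tfrac12\Delta(\Phi\,|\,\Gamma_-)\le\Delta(\Phi\,|\,\Gamma)+3\sum_jd_j^2 .$$

*Proof.* By the Courant–Fischer theorem, $\Delta=\sum_j\ln(1+\lambda_j)$, where $\lambda_j\ge0$ is the least number such that $\Phi\le\lambda_j\Gamma$ on some subspace of codimension less than $j$. This gives (i) and (ii).

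For (iii), the quantity $\|\ell\|_\Gamma^{-2}=\min\{\Gamma(\xi):\ell(\xi)=1\}$ is concave in $\Gamma$, and $\ln(1+1/s)$ is convex and decreasing in $s$.

For (iv), the Cauchy–Binet formula shows that $\det(\Gamma_0+\sum_j\omega_j\ell_j^2)$ is a polynomial with nonnegative coefficients that is affine in each $\omega_j$. Its logarithm is therefore convex in $(\ln\omega_j)_j$. Hence the mean of $\ln\det\Gamma_\pm$ is at least

$$\ln\det\Big(\Gamma_0+\sum_j(1-d_j^2)\ell_j^2\Big)\ge\ln\det\Gamma+\sum_j\ln(1-d_j^2).$$

By concavity of $\ln\det$, the mean of $\ln\det(\Gamma_\pm+\Phi)$ is at most

$$\ln\det\Big(\Gamma_0+\Phi+\sum_j(1+d_j^2)\ell_j^2\Big)\le\ln\det(\Gamma+\Phi)+\sum_j\ln(1+d_j^2).$$

Subtracting proves (iv). $\square$

## 3. Least-squares path-following method

The classical analysis corrects the second-order error of each Newton step, and that correction is again amplified by the handicap. We avoid the correction. Centrality is enforced by a convex penalty, and each step minimizes a convex quadratic model. The only nonconvex term is then the gap itself.

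Least-squares directions for the LCP appear in Kojima, Megiddo and Ye [10]. Barrier terms of degree about $\ln n$ are due to Peng, Roos and Terlaky [11].

Set

$$L=\lceil\log_2(6n)\rceil,\qquad\bar\kappa=84(1+\kappa),\qquad\delta=\min\Big\{\frac1{\bar\kappa},\frac1{8L\sqrt{\bar\kappa n}}\Big\},\qquad r=\delta\sqrt{\bar\kappa n}.$$

Then $r\le1/(8L)$ and $\Lambda:=\delta n/r^2\ge1$. For strictly feasible $x$, $w=Ax+q$ and $\mu>0$, put

$$t_i=\frac{x_iw_i}\mu,\qquad E_\mu(x)=\frac1n\sum_i\big(t_i+t_i^{-L}\big).$$

If $E_\mu(x)\le6$, then

$$\sum_it_i\le6n\quad\text{and}\quad t_i\ge\tfrac12\ \text{ for all }i.\tag{3.1}$$

For a direction $y$, write $a_i=y_i/x_i$ and $b_i=(Ay)_i/w_i$, and define

$$\ell(y)=\sum_i(t_i-Lt_i^{-L})(a_i+b_i),\qquad S(y)=\sum_it_i^{-L}H(a_i,b_i),\qquad\|y\|_x^2=\sum_it_i(a_i^2+b_i^2).$$

The model is

$$\mathcal M(y)=\ell(y)+2S(y)+\Lambda\|y\|_x^2 .$$

**Algorithm 1** Least-squares path following

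1. Given a strictly feasible $x$ and $\varepsilon>0$, set $\mu=\min_ix_iw_i$.
2. If $x^{\mathrm T}w\le\varepsilon$, return $x$.
3. If $E_\mu(x)\le3$, replace $\mu$ by $\mu/2$ and go to line 2.
4. Compute the minimizer $\bar y$ of $\mathcal M$ and set $\theta=\min\{1,r/\|\bar y\|_x\}$.
5. Replace $(x,w)$ by $(x+\theta\bar y,\ w+\theta A\bar y)$ and go to line 2.

The function $\mathcal M$ is a strictly convex quadratic. Its stationarity condition has the form

$$y'=D_2y+D_3Ay-h_2,\qquad D_1y+D_2Ay+A^{\mathrm T}y'=h_1,$$

with known diagonal matrices $D_j$ and known vectors $h_j$. Thus line 4 is one linear step.

**Lemma 3.1** Let $A$ be a $P_*(\kappa)$-matrix, and let $x$ be strictly feasible with $E_\mu(x)\le6$. Then some $y^*$ satisfies $\|y^*\|_x\le r$ and $E_\mu(x+y^*)\le(1-\delta)E_\mu(x)+2\delta$.

*Proof.* By Lemma 2.1 there is a strictly feasible point $x+y^*$ whose complementarity products are $\mu((1-\delta)t_i+\delta)$. The bound on $E_\mu$ follows from the convexity of $t+t^{-L}$.

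For this direction, $(1+a_i)(1+b_i)=1+\rho_i$, where $\rho_i=\delta(1/t_i-1)\in[-\delta,\delta]$. If $a_ib_i>0$, this forces $|a_i|,|b_i|\le\delta$. Since $y_i^*(Ay^*)_i=\mu t_ia_ib_i$, (2.1) and (3.1) give

$$\sum_it_i|a_ib_i|\le(2+4\kappa)\,6n\delta^2\le24(1+\kappa)n\delta^2\le\tfrac14 .$$

In particular $|a_ib_i|\le\frac12$, so

$$a_i^2+b_i^2=(\rho_i-a_ib_i)^2-2a_ib_i\le2\delta^2+3|a_ib_i| .$$

Hence $\|y^*\|_x^2\le12n\delta^2+72(1+\kappa)n\delta^2\le r^2$. $\square$

**Theorem 3.1** Let $A$ be a $P_*(\kappa)$-matrix of order $n\ge2$. Suppose that the starting point is strictly feasible, has gap $g_0\ge\varepsilon$, and satisfies $\max_ix_iw_i\le5\min_ix_iw_i$. Then Algorithm 1 returns a feasible point of gap at most $\varepsilon$ after at most

$$\Big\lceil\frac{90}\delta\Big\rceil\Big\lceil\log_2\frac{6g_0}\varepsilon\Big\rceil=O\Big(\big(\sqrt{n(1+\kappa)}\,\ln n+\kappa\big)\ln\frac{2g_0}\varepsilon\Big)$$

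executions of line 4.

*Proof.* Initially $E_\mu\le6$. Halving $\mu$ at most doubles $E_\mu$, so line 3 preserves this bound. We show that lines 4 and 5 lower $E_\mu$ by at least $\delta/30$ when $3<E_\mu(x)\le6$.

If $\|y\|_x\le r$, then $|a_i|,|b_i|\le\sqrt2\,r\le1/(4L)$ by (3.1). Thus $x+y$ is strictly feasible. Lemma 2.2 and the bound $|\sum_it_ia_ib_i|\le\frac12\|y\|_x^2$ give

$$\ell(y)+\tfrac16S(y)-\tfrac12\|y\|_x^2\le n\big(E_\mu(x+y)-E_\mu(x)\big)\le\mathcal M(y).\tag{3.2}$$

For the direction of Lemma 3.1, the left inequality yields

$$\ell(y^*)+\tfrac16S(y^*)\le-\delta n+\tfrac12r^2\le-\tfrac12\delta n.$$

Therefore

$$\mathcal M(\bar y)\le\mathcal M(y^*/12)\le-\frac{\delta n}{24}+\frac{\delta n}{144}\le-\frac{\delta n}{30}.$$

If $\theta=1$, the right inequality in (3.2) gives the claimed decrease. If $\theta<1$, it gives the decrease as well, because

$$\mathcal M(\theta\bar y)=-(2\theta-\theta^2)\big(2S(\bar y)+\Lambda\|\bar y\|_x^2\big)\le-\Lambda r\|\bar y\|_x\le-\delta n.$$

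So at most $\lceil90/\delta\rceil$ steps occur for each $\mu$. The gap is at most $6n\mu$, and the initial $\mu$ is at most $g_0/n$. The bound follows. $\square$

For $P$-matrices, the standard embedding of [3] supplies a starting point. We use the constant of Mathias and Pang [12],

$$c(A)=\min_{\|y\|_\infty=1}\max_iy_i(Ay)_i>0 .$$

**Corollary 3.1** Let $A$ be a $P$-matrix of order $n\ge2$ satisfying (2.1), let $q\ne0$, and let $x^*$ solve (1.1). Suppose that $\kappa$, $\|A\|_\infty$ and a number $0<c\le c(A)$ are known. For $0<\varepsilon<1$, a vector $x$ with $\|x-x^*\|_\infty\le\varepsilon\|q\|_\infty/c$ can be computed with

$$O\Big(\big(\sqrt{n(1+\kappa)}\,\ln n+\kappa\big)\ln\frac{n\|A\|_\infty}{c\,\varepsilon}\Big)$$

weighted least-squares solves.

*Proof.* Put $\beta=\|q\|_\infty/c$. Since $x_i^*(Ax^*)_i=-x_i^*q_i$, we have $\|x^*\|_\infty\le\beta$. Consider

$$\tilde A=\begin{pmatrix}A&I\\-I&0\end{pmatrix},\qquad\tilde q=\begin{pmatrix}q\\2\beta\mathbf 1\end{pmatrix}.$$

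For $\tilde y=(y,y')$, entries $i$ and $n+i$ of $\tilde y\circ\tilde A\tilde y$ add up to $y_i(Ay)_i$. Hence $\tilde A$ satisfies (2.1).

Let $\zeta=4\beta\|A\|_\infty$. The point $(\beta\mathbf 1,\zeta\mathbf 1)$ is strictly feasible, with products in $[\beta\zeta/2,3\beta\zeta/2]$. The point $(x^*,0)$ solves LCP$(\tilde A,\tilde q)$.

Let $(x,x')$ be feasible with gap $g$, and put $\tilde y=(x-x^*,x')$. Each entry of $\tilde y\circ\tilde A\tilde y$ is at most the corresponding complementarity product of $(x,x')$. Thus $c\|x-x^*\|_\infty^2\le g$. Apply Theorem 3.1 with tolerance $c\,\varepsilon^2\beta^2$. $\square$

## 4. Optimality among deterministic methods

Write $m(n,\kappa)=\min\{n,\sqrt{n(1+\kappa)}\}$.

**Theorem 4.1** There are absolute constants $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $\kappa\ge0$. For every deterministic method for $\mathcal C(n,\kappa)$ that uses at most $k\le c_0\,m(n,\kappa)/\ln n$ linear steps, there is $(A,q)\in\mathcal C(n,\kappa)$ such that:

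(i) $A$ is a $P$-matrix, $\|A\|,\|A^{-1}\|\le4n^5$, $\|q\|=\frac14$, and the solution satisfies $\|x^*\|\le n$;

(ii) the output $\hat x$ satisfies $\|\hat x-x^*\|\ge\frac16$, and it is either infeasible or has gap at least $1/(32n)$.

As in [7, 8], we build the instance from rank-one terms that are orthogonal to all earlier answers. In addition, each term here must pass through an absolute value that the current linear equation fails to predict, and the handicap must stay small.

Pad the method to exactly $k$ steps, and append two steps with $y=\hat x$ and $y'=0$. Set

$$T=k+2,\qquad K=\min\{1+4\kappa,n\},\qquad p=\frac1{2000},\qquad M=\frac{33T\ln n}p,\qquad\gamma=\frac{200M}n .$$

Since $m(n,\kappa)\le\sqrt{nK}$, we can choose $c_0$ and $n_0$ so that

$$M\le\sqrt{nK}/6000\le n/6000.\tag{4.1}$$

We construct $A$ in the form $(I-Q)(I+Q)^{-1}$. With $\xi=y+Ay$ and $\eta=y'+A^{\mathrm T}y'$, we have

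$$2y=\xi+Q\xi,\quad2Ay=\xi-Q\xi,\quad2y'=\eta+Q^{\mathrm T}\eta,\quad2A^{\mathrm T}y'=\eta-Q^{\mathrm T}\eta.\tag{4.2}$$

A linear step therefore becomes

$$C_1\xi+C_2Q\xi+C_3\eta+C_4Q^{\mathrm T}\eta=h.\tag{4.3}$$

By (4.2), if

$$u+q=Q(|u|-q),\tag{4.4}$$

then $x^*=u_+$ solves (1.1), with $w^*=u_-$.

### 4.1. Reserving coordinates

We first show how to reserve a few coordinates that control a growing subspace. The determinant argument resembles online row sampling [13]. The use of a positive definite matrix as a budget is related to [14].

Consider disjoint index sets $Z,F\subseteq\{1,\dots,n\}$, a positive definite matrix $G$ indexed by $Z$, a subspace $V\subseteq\mathbb R^n$ and a number $0<\tau\le1$. Initially $Z$ is empty and $V=\{0\}$. To *reserve* $i\in F$ means to move it to $Z$ and extend $G$ by a diagonal entry $\tau$. We allow three events:

- (a) $V$ is enlarged by one vector;
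- (b) $G$ is replaced by a positive definite $G'\preceq G$ with $\det G'\ge\frac12\det G$;
- (c) some indices are deleted from $F$.

**Lemma 4.1** One can reserve indices after each event so that

$$16\,\xi_i^2\le\xi_Z^{\mathrm T}G\xi_Z\quad\text{for all }\xi\in V,\ i\in F.\tag{4.5}$$

After $D$ events of type (a) and $D'$ events of type (b), we have $|Z|\le D+17(D\ln n+D')/\tau$.

*Proof.* On $V$, let $\Gamma(\xi)=\xi_Z^{\mathrm T}G\xi_Z$ and $\Phi(\xi)=\tau\|\xi_F\|^2$. We follow $\Delta(\Phi\,|\,\Gamma)$, which starts at zero. Reserving an index leaves $\Gamma+\Phi$ unchanged. Event (c) does not increase $\Delta$. By eigenvalue interlacing, event (b) increases it by at most $\ln2$.

In event (a), we may assume that the new vector $v$ is $\Gamma$-orthogonal to $V$. If $v_F=0$, then $\Delta$ is unchanged. Otherwise reserve an index $i\in F$ that maximizes $|v_i|$. The new determinant of $\Gamma$ is at least the old one times $\Gamma(v)+\tau v_i^2$. By Fischer's inequality, the new determinant of $\Gamma+\Phi$ is at most the old one times $\Gamma(v)+n\tau v_i^2$. Here $\Gamma(v)$ is the value before the reservation. So $\Delta$ increases by at most $\ln n$.

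Finally, while some index violates (4.5), reserve it. Each such reservation lowers $\Delta$ by at least $\ln(1+\tau/16)\ge\tau/17$. Since $\Delta\ge0$, the bound follows. $\square$

### 4.2. Construction of the instance

We maintain subspaces $X,Y\subseteq\mathbb R^n$, a set $F$ of unused indices, and three further index sets $R,W,N$. The four sets are disjoint. Their roles are as follows.

- The rows of $Q$ indexed by $R$ will be zero.
- The columns of $Q$ indexed by $W$ will be zero.
- The set $N$ is the support of a vector $v$ whose entries never change sign.

Initially $F$ contains all indices, $v=0$ and $X=Y=\{0\}$. We apply Lemma 4.1 to $(V,Z,\tau)=(X,R,\gamma)$, with matrix $G$. We also apply it to $(Y,W,1)$, with the identity matrix. Both applications use the same set $F$. After every operation we restore

$$16\,\xi_i^2\le\xi_R^{\mathrm T}G\xi_R,\qquad16\,\eta_i^2\le\|\eta_W\|^2\qquad(\xi\in X,\ \eta\in Y,\ i\in F).\tag{4.6}$$

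We identify vectors supported on $R$ with their restrictions to $R$. To *spend* such a vector $c$ means to replace $G$ by $G-p\,cc^{\mathrm T}$. The vectors spent in one operation will satisfy $\sum c^{\mathrm T}G^{-1}c\le1$, so spending is an event of type (b). Since $G$ remains positive definite,

$$\sum_{c\text{ spent}}(c^{\mathrm T}\xi)^2\le\frac\gamma p\|\xi_R\|^2\quad\text{for all }\xi\in\mathbb R^n.\tag{4.7}$$

Two kinds of correction are available. First, by (4.6) and duality, each $i\in F$ has a vector $s_i$ supported on $R$ with

$$e_i+s_i\perp X,\qquad s_i^{\mathrm T}G^{-1}s_i\le\tfrac1{16}.\tag{4.8}$$

Second, define on $X\times Y$

$$\Gamma(\xi,\eta)=\xi_R^{\mathrm T}G\xi_R+n^{-2}\|\eta_W\|^2+\sum_{j\in N}\big(|v_j|\xi_j+v_j\eta_j\big)^2 .$$

For $z$ supported on $F$, let $\|z\|_*$ be the $\Gamma$-norm of the functional $(\xi,\eta)\mapsto z^{\mathrm T}\eta$. It is finite by (4.6). The minimum-norm representation of this functional gives vectors $c(z)$, $g(z)$, $d(z)$. They are linear in $z$, are supported on $R$, $W$, $N$ respectively, and satisfy

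$$c(z)+d(z)\circ|v|\perp X,\qquad z+g(z)+d(z)\circ v\perp Y,\tag{4.9}$$

$$c(z)^{\mathrm T}G^{-1}c(z)+n^2\|g(z)\|^2+\|d(z)\|^2=\|z\|_*^2.\tag{4.10}$$

If some $i\in F$ has $\|e_i\|_*>\frac12$, we can make the following *move*. Take $z=\pm e_i/(2\|e_i\|_*)$, so that $|z_i|<1$. Put

$$c=c(z)+|z_i|s_i,\qquad g=g(z),\qquad v'=v+d(z)\circ v+z .$$

Spend $c$, replace $v$ by $v'$, and move $i$ from $F$ to $N$. We have $c^{\mathrm T}G^{-1}c\le(\frac12+\frac14)^2$. Since $\|d(z)\|\le\frac12$, no sign of $v$ changes. By (4.8) and (4.9),

$$|v'|-|v|+c\perp X,\qquad v'-v+g\perp Y.\tag{4.11}$$

**Initialization.** Add $\mathbf 1$ to $X$. Choose $i_0\in F$ and set

$$z_0=\tfrac12e_{i_0},\qquad r_0=\tfrac12s_{i_0},\qquad q=-\tfrac12z_0,\qquad Q_0=0 .$$

Delete $i_0$ from $F$, spend $r_0$, and give $q$ to the method. Round $t=1,\dots,T$ then consists of four steps.

**Step 1.** Let $v^0$ be the current $v$. Make moves until $\|e_i\|_*\le\frac12$ for all $i\in F$. Let $c^0$ and $g^0$ be the sums of the vectors $c$ and $g$ from these moves. Let $\nu_t$ be the number of these moves plus two.

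Fix the current maps $c(\cdot),g(\cdot),d(\cdot)$ for the rest of the round. Define the affine maps

$$\begin{aligned}a(z)&=|z_{t-1}|+|v|-|v^0|+d(z)\circ|v|,\\ b(z)&=r_{t-1}+c^0+c(z),\\ u(z)&=z+v-v^0+d(z)\circ v+g^0+g(z).\end{aligned}$$

**Step 2.** Read the $t$th equation (4.3). It is nonsingular for $Q=Q_{t-1}$. For $Q=Q_{t-1}+u\tilde a^{\mathrm T}$, the new term contributes multiples of $C_2u$ and $C_4\tilde a$, which we move to the right-hand side. Hence there are a vector $\xi^0$ and matrices $P_1,P_2$, independent of $u$ and $\tilde a$, such that every solution satisfies

$$\xi\in\xi^0+\operatorname{span}\{P_1u,\ P_2\tilde a\}.\tag{4.12}$$

Add $\xi^0$, $P_1u(0)$ and $P_2(a(0)+b(0))$ to $X$.

**Step 3.** Choose $J_t\subseteq F$ with three elements. For $z$ supported on $J_t$, put

$$f(z)=\sum_{i\in J_t}|z_i|(e_i+s_i),$$

using (4.8) for the enlarged $X$. The map

$$z\mapsto\Big(f(z)^{\mathrm T}P_1\big(u(z)-u(0)\big),\ \ f(z)^{\mathrm T}P_2\big(a(z)+b(z)-a(0)-b(0)\big)\Big)\tag{4.13}$$

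is continuous and odd. By the Borsuk–Ulam theorem, it has a pair of opposite zeros on the two-dimensional sphere

$$\|z\|^2=\|z_{t-1}\|^2-\frac{\nu_t}{8M}.\tag{4.14}$$

Let $z_t$ be one of them. Since $\|z_t\|_1\le\sqrt3/2$, the norm of Step 1 satisfies $\|z_t\|_*\le\frac12$. Set

$$a_t=a(z_t),\qquad b_t=b(z_t),\qquad u_t=u(z_t),\qquad r_t=f(z_t)-|z_t|,$$

$$Q_t=Q_{t-1}+\frac{u_t(a_t+b_t)^{\mathrm T}}{\|a_t\|^2}.\tag{4.15}$$

Delete $J_t$ from $F$, replace $v$ by $v+d(z_t)\circ v$, and spend $c(z_t)$ and $r_t$.

**Step 4.** Answer the equation using $Q_t$, and let $(\xi_t,\eta_t)$ be its solution. Add $\xi_t,a_t$ to $X$ and $\eta_t,u_t$ to $Y$.

### 4.3. Analysis of the instance

The next two lemmas use only operations already performed. By induction, they also show that the construction is well defined: $F$ is never exhausted, (4.14) has a positive right-hand side, and the equations in Steps 2 and 4 are nonsingular.

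**Lemma 4.2** The signs in the moves and in Step 3 can be chosen so that, throughout the construction,

$$\sum_t\nu_t\le M,\qquad\|v\|_1\le M,\qquad|F|\ge n/2 .$$

*Proof.* Let $\theta_j$ be independent random variables, equal to $1$ with probability $p$ and to $0$ otherwise. On $X\times Y$ define

$$\Gamma_\theta=p\big(\xi_R^{\mathrm T}G\xi_R+n^{-2}\|\eta_W\|^2\big)+\sum_{j\in N}\theta_j\big(|v_j|\xi_j+v_j\eta_j\big)^2,\qquad\Phi=2\|\xi_F\|^2+2\|\eta_F\|^2 .$$

Then $\mathbb E\,\Gamma_\theta=p\Gamma$, and (4.6) gives $\Phi\le250n^3\Gamma_\theta$ for every $\theta$. We use the nonnegative potential

$$\Psi=\mathbb E\,\Delta(\Phi\,|\,\Gamma_\theta)+p\|v\|_1,$$

which starts at zero. We always choose the sign that gives the smaller value of $\Psi$. The operations affect it as follows.

*Reserving or deleting an index* does not increase $\Psi$, by Lemma 2.3(i).

*Enlarging $X$ or $Y$ by one vector* increases $\Psi$ by at most $\ln(1+250n^3)\le4\ln n$. To see this, first make the required reservations while keeping the old space, and then apply Lemma 2.3(ii).

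*Replacing $v$ by $v\pm d\circ v$*, where $\|d\|\le\frac12$, increases $\Psi$ by at most $3p/4$ on average over the two signs. This follows from Lemma 2.3(iv), because the average of $\|v\|_1$ does not change.

*Spending* subtracts from $\Gamma_\theta$ a form whose trace relative to $\Gamma_\theta$ is at most $p$. Thus $\det\Gamma_\theta$ is multiplied by at least $1-p$, and $\Psi$ increases by at most $5p/4$.

*Adding $i$ to $N$* at the end of a move introduces the functional $\ell=|z_i|\xi_i+z_i\eta_i$. Before the move, $\|\ell\|_\Gamma\ge\frac12-\frac14$ by (4.6). After rescaling and spending, the form $\Gamma'$ is at most $\frac94\Gamma$, so $\|\ell\|_{\Gamma'}\ge\frac16$.

Since $\ell^2\le2(\xi_i^2+\eta_i^2)$, moving $i$ from $F$ to $N$ does not increase $\Gamma_\theta+\Phi$. With probability $p$, it multiplies $\det\Gamma_\theta$ by $1+\|\ell\|_{\Gamma_\theta}^2$. By Lemma 2.3(iii) and Jensen's inequality, $\mathbb E\,\Delta$ falls by at least

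$$p\ln\big(1+\|\ell\|_{p\Gamma'}^2\big)\ge p\ln\Big(1+\frac1{36p}\Big)\ge4p .$$

The term $p\|v\|_1$ rises by at most $p$.

Thus each move lowers $\Psi$ by at least $p$, and Step 3 raises it by at most $2p$. There are at most $7T+1\le8T$ enlargements. Including the initialization, the number of moves plus $\|v\|_1$ is at most $32T\ln n/p+2T+2$. This proves the first two bounds.

By Lemma 4.1, $|W|\le M$ and $|R|\le M+34M/\gamma=M+0.17n$. Also $|N|\le M$, and at most $3T+1\le M$ other indices are deleted. By (4.1), $|F|\ge n/2$. $\square$

In particular, $\frac18\le\|z_t\|^2\le\frac14$ for all $t$. In the last round we allow either sign of $z_T$, and then still have $\|v\|_1\le\frac32M$.

**Lemma 4.3** For each $t$, the matrix $A_t=(I-Q_t)(I+Q_t)^{-1}$ exists and is a $P$-matrix with $\|A_t\|,\|A_t^{-1}\|\le4n^5$. The pair $(A_t,q)$ belongs to $\mathcal C(n,\kappa)$, and the first $t$ answers are correct for $A_t$.

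*Proof.* For $t=0$ we have $A_0=I$. Let $t\ge1$. We first show that

$$a_t+b_t\perp\mathbf 1,\ \xi_s,\ a_s\quad\text{and}\quad u_t\perp\eta_s,\ u_s\qquad(1\le s<t).\tag{4.16}$$

Consider $X$ and $Y$ as they were in Step 1 of round $t$. By (4.9) and (4.11), $u_t\perp Y$ and

$$a_t+b_t-(|z_{t-1}|+r_{t-1})\perp X.$$

It remains to treat $|z_{t-1}|+r_{t-1}$. For $t=1$, it is orthogonal to $\mathbf 1$ by (4.8). For $t>1$, it is the vector $f(z_{t-1})$ of the previous round, and is orthogonal to the space $X$ of that round's Step 3. It is orthogonal to $\xi_{t-1}$ by (4.12) and (4.13), and to $a_{t-1}$ because their supports are disjoint. This proves (4.16).

The vectors $a_s$ vanish on $R$, while the $b_s$ are supported on $R$. Hence the $a_s$ are mutually orthogonal, as are the $u_s$. Moreover, (4.16) shows that $Q_t\mathbf 1=0$ and that the update (4.15) preserves all earlier answers.

Next we bound $Q_t$. Since the entries of $v$ keep their signs, the parts of $a_s$ and $u_s$ on $N$ have equal norms. By (4.10), the part of $u_s$ on $W$ has norm at most $\nu_s/(2n)$. Thus (4.14) gives

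$$\delta_s:=\|a_s\|^2-\|u_s\|^2\ge\frac{\nu_s}{8M}-\frac{\nu_s^2}{4n^2}\ge\frac{\nu_s}{16M}.$$

Also $\|a_s\|^2\le7M^2$, so $\delta_s/(2\|a_s\|^2)\ge n^{-3}$. Apply the Cauchy–Schwarz inequality with the splitting $\|a_s\|^2=(\|u_s\|^2+\delta_s/2)+\delta_s/2$. It gives, for every $\xi\in\mathbb R^n$,

$$\frac{\|u_s\|^2}{\|a_s\|^4}\big(a_s^{\mathrm T}\xi+b_s^{\mathrm T}\xi\big)^2\le(1-n^{-3})\frac{(a_s^{\mathrm T}\xi)^2}{\|a_s\|^2}+\frac2{\delta_s}(b_s^{\mathrm T}\xi)^2 .$$

Each $b_s$ is a sum of $\nu_s$ spent vectors, and no spent vector is used twice. By (4.7) and (4.1),

$$\sum_s\frac2{\delta_s}(b_s^{\mathrm T}\xi)^2\le\frac{32M\gamma}p\|\xi_R\|^2\le\frac K2\|\xi_R\|^2 .$$

Let $O$ be the complement of $R\cup J_t$. The vectors $a_1,\dots,a_t$ are supported on $O$. Summing over $s\le t$ and using Bessel's inequality gives

$$\|Q_t\xi\|^2\le(1-n^{-3})\|\xi_O\|^2+\tfrac K2\|\xi_R\|^2.\tag{4.17}$$

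Let $\Omega$ be diagonal, with entries $K$ on $R$ and $1$ elsewhere. Since $Q_t\xi$ vanishes on $R$, (4.17) shows that $Q_t$ is a strict contraction in the norm defined by $\Omega$. Hence $A_t$ exists. For $\xi=y+A_ty$, (4.2) gives

$$4y^{\mathrm T}\Omega A_ty=\xi^{\mathrm T}\Omega\xi-\|Q_t\xi\|^2\ge\max\big\{n^{-3}\|\xi\|^2,\ \|\xi_{J_t}\|^2\big\}.\tag{4.18}$$

Thus $\Omega A_t$ is positive definite, and $A_t$ is a $P$-matrix. Because $1\le\Omega_{ii}\le1+4\kappa$, the left side of (2.1) is at least $y^{\mathrm T}\Omega A_ty$. So $A_t$ is a $P_*(\kappa)$-matrix. From $Q_t\mathbf 1=0$ we get $A_t\mathbf 1+q=\mathbf 1-\frac14e_{i_0}$, and hence $(A_t,q)\in\mathcal C(n,\kappa)$.

Finally, $\|Q_t\|\le\sqrt K$ gives $\|y\|,\|A_ty\|\le\sqrt K\|\xi\|$. By (4.18),

$$4K\|y\|\,\|A_ty\|\ge\frac{\max\{\|y\|,\|A_ty\|\}^2}{Kn^3}.$$

Therefore $\|A_t\|,\|A_t^{-1}\|\le4K^2n^3\le4n^5$. $\square$

*Proof of Theorem 4.1.* Take $A=A_T$, $Q=Q_T$, $J=J_T$ and $u=-q+\sum_tu_t$. Let $g$ be the part of $u$ on $W$. The supports of $z_0,\dots,z_T$, $v$ and $g$ are disjoint, and the increments of $v$ and $|v|$ telescope. Hence

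$$|u|-q=\sum_{t=1}^Ta_t+|z_T|+|g| .$$

The inner product of this vector with $a_t+b_t$ is $\|a_t\|^2$. So (4.4) holds, and $x^*=u_+$, $w^*=u_-$. Moreover,

$$\|x^*\|\le\tfrac14+\tfrac12T+\tfrac32M+\tfrac M{2n}\le n.$$

Together with Lemma 4.3, this proves (i).

The two signs of $z_T$ give two instances with the same first $T-1$ answers, and hence the same output $\hat x$. On $J$, their solutions are $(z_T)_+$ and $(z_T)_-$. These are at distance $\|z_T\|\ge1/\sqrt8$. For one of the two instances, therefore, $\|\hat x-x^*\|\ge1/6$.

Suppose that $\hat x$ is feasible for that instance, and put $\hat w=A\hat x+q$. Step $T-1$ of the padded method has $y=\hat x$, so $\hat x-A\hat x=Q_{T-1}\xi_{T-1}$. This vector vanishes on $J$, and thus $\hat x_j=\hat w_j$ for $j\in J$. Applying (4.18) to $y=\hat x-x^*$, we obtain

$$\begin{aligned}K\hat x^{\mathrm T}\hat w\ge\hat x^{\mathrm T}\Omega\hat w&=y^{\mathrm T}\Omega Ay+\hat x^{\mathrm T}\Omega w^*+(x^*)^{\mathrm T}\Omega\hat w\\&\ge\sum_{j\in J}\Big(\tfrac14\big(2\hat x_j-|(z_T)_j|\big)^2+\hat x_j|(z_T)_j|\Big)\ge\tfrac14\|z_T\|^2\ge\tfrac1{32}.\end{aligned}$$

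Since $K\le n$, this proves (ii). $\square$

Let $\mathcal N(n,\kappa,\varepsilon)$ be the least number of linear steps with which a deterministic method returns a feasible point of gap at most $\varepsilon$ on every input in $\mathcal C(n,\kappa)$.

**Corollary 4.1** There is an absolute constant $C$ such that, for $n\ge n_0$, $\kappa\ge0$ and $0<\varepsilon<1/(32n)$,

$$c_0\,\frac{m(n,\kappa)}{\ln n}\le\mathcal N(n,\kappa,\varepsilon)\le C\,m(n,\kappa)\,\ln n\,\ln\frac n\varepsilon .$$

*Proof.* The lower bound is Theorem 4.1. If $\kappa\le n$, compute $A\mathbf 1$ and run Algorithm 1 from $\mathbf 1$. Theorem 3.1 gives the upper bound, because $g_0\le n$ and $\kappa\le\sqrt{n\kappa}$. If $\kappa>n$, read the columns of $A$ in $n$ steps, and then run Algorithm 1 on the known matrix. $\square$

**Remark.** For $\kappa\ge n$, reading the whole matrix is optimal in this model up to a factor $O(\ln n)$. This holds even though the hard matrices become positive definite after a positive diagonal row scaling. The result counts accesses to $A$, and does not rule out a polynomial-time algorithm for the $P$-matrix LCP.

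## 5. Conclusions

For deterministic methods that access a $P_*(\kappa)$-matrix only through linear steps, the number of steps needed from a well-centered point to a small inverse polynomial gap is $\min\{n,\sqrt{n(1+\kappa)}\}$, up to logarithmic factors. For $\kappa\le n$, Algorithm 1 attains this order with diagonal weights, and no choice of dense parameter matrices improves it by more than logarithmic factors.

We have not determined the corresponding complexity for randomized methods. Nor have we decided whether the additive term $\kappa$ in Theorem 3.1 can be removed when $\kappa>n$.

## References

1. R. W. Cottle, J. S. Pang, R. E. Stone, *The Linear Complementarity Problem*, Boston: Academic Press, 1992.
2. Z. Z. Bai, Modulus-based matrix splitting iteration methods for linear complementarity problems, *Numer. Linear Algebra Appl.*, **17** (2010), 917–933.
3. M. Kojima, N. Megiddo, T. Noma, A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Berlin: Springer, 1991.
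4. H. Ma, L. A. Végh, A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815, 2026.
5. M. J. Todd, Y. Ye, A lower bound on the number of iterations of long-step primal-dual linear programming algorithms, *Ann. Oper. Res.*, **62** (1996), 233–252.
6. A. Deza, E. Nematollahi, T. Terlaky, How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds, *Math. Program.*, **113** (2008), 1–14.
7. A. S. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity*, **8** (1992), 153–175.
8. G. Kornowski, O. Shamir, The oracle complexity of simplex-based matrix games, arXiv:2412.06990, 2024.
9. X. M. Fang, General fixed-point method for solving the linear complementarity problem, *AIMS Math.*, **6** (2021), 11904–11920.
10. M. Kojima, N. Megiddo, Y. Ye, An interior point potential reduction algorithm for the linear complementarity problem, *Math. Program.*, **54** (1992), 267–279.
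11. J. Peng, C. Roos, T. Terlaky, Self-regular functions and new search directions for linear and semidefinite optimization, *Math. Program.*, **93** (2002), 129–171.
12. R. Mathias, J. S. Pang, Error bounds for the linear complementarity problem with a $P$-matrix, *Linear Algebra Appl.*, **132** (1990), 123–136.
13. M. B. Cohen, C. Musco, J. Pachocki, Online row sampling, in: *Proceedings of APPROX/RANDOM*, 2016.
14. J. Batson, D. A. Spielman, N. Srivastava, Twice-Ramanujan sparsifiers, *SIAM J. Comput.*, **41** (2012), 1704–1721.
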